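# The Cost of Soundness and Disquotation in Reflective Grounded Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ford's Reflective Grounded Arithmetic (RGA) defines its own truth predicate, and proves a sentence exactly when it proves that the sentence is true. This paper determines what the two directions of that equivalence cost. In the worst case, and up to a primitive-recursive change of argument, each direction lengthens proofs by the hyper-Ackermann function $F_{\omega^\omega}$.

The lower bound for the soundness direction uses sentences with a single quantifier. It survives every primitive-recursive change to the quantifier clause of RGA's decider that accepts certificates promptly and provably never denies a universal after affirming it. The lower bound for disquotation uses quantifier-free sentences and holds even for the number of inferences. The upper bounds come from a majorization theorem, which also shows that a $\Sigma_1$ sentence with a proof of $k$ lines has a witness at most $F_{\omega^{2k+1}}(c)$, however large the formulas in the proof.

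It follows that RGA cannot verify its proof-by-proof soundness schema, even from true $\Pi_1$ hypotheses, and that its entailments admit no primitive-recursive fuel bound.

## 1 Introduction

The first derivability condition is the cheap step of Gödel's argument. Given a proof of $\varphi$, arithmetic checks that proof, and so proves that $\varphi$ is provable. Ford [F] establishes a condition of the same shape for a truth predicate. In RGA every term is a program, and a predicate $\mathit{True}$, defined from a fuel-indexed decider, satisfies

$$\vdash t \quad\text{if and only if}\quad \vdash \mathit{True}(\ulcorner t\urcorner)$$

for every well-formed $t$ [F, Thm. 4.9]. The forward direction, NEC, is Ford's *soundness pillar*. The backward direction, CONEC, is disquotation, the step that ends a proof by reflection.

Ford proves both directions through the semantics and gives no bound on the resulting proofs. He shows that soundness cannot be strengthened to a single sentence [F, Thm. 4.4]. That leaves room for a substantial improvement: an efficient transformation of proofs in each direction, perhaps one that RGA itself verifies. This paper shows that neither transformation exists.

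Let $\ell(t)$ be the least code of a proof of the sentence $t$, and put

$$\mathrm{Nec}(n)=\max\{\ell(\mathit{True}(\ulcorner t\urcorner)):\ell(t)\le n\},\qquad 
\mathrm{Conec}(n)=\max\{\ell(t):\ell(\mathit{True}(\ulcorner t\urcorner))\le n\}.$$

Write $H$ for $F_{\omega^\omega}$, which eventually dominates every multiply recursive function. At this scale it makes no difference whether a proof is measured by its code or by its number of symbols.

**Takeaways.** There are three main results.

(a) *Soundness is hyper-Ackermannian* (Theorem 4.2). There are sentences $t_k$, each with one quantifier, that have proofs of $O(k)$ lines and primitive-recursive size, while $\ell(\mathit{True}(\ulcorner t_k\urcorner))>H(k)$ for large $k$. The theorem holds for Ford's decider and for all its prompt and persistent variants (Definition 4.1).

(b) *So is disquotation, even without quantifiers* (Corollary 6.2). There are quantifier-free sentences $b_k$ whose truth has a proof of primitive-recursive size, while every proof of $b_k$ has more than $H(k)$ lines. At a free variable the gap becomes unprovability. Ford's disquotation rule for templates does not extend to all quantifier-free terms.

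(c) *Both bounds are tight* (Theorem 7.1). For a constant $c$, both $\mathrm{Nec}(n)$ and $\mathrm{Conec}(n)$ are at most $H(n+c)$.

These results answer the question in [F, §8] on fuel bounds for entailments. The method behind (a) also settles three open cells of Ford's table of truth axioms.

**What is new.** Large fuel alone does not give (a), since RGA can often prove that the decider affirms a sentence without running it. The sentences of (b) are examples. The proof of (a) instead turns any proof of $\mathit{True}(\ulcorner t_k\urcorner)$ into a certificate for a sentence which says that it has no small certificate. Results (b) and (c) come from one soundness theorem with explicit bounds. Its bounds on the height and shape of an evaluation depend on the inferences of a proof, and not on the size of its formulas.

**Kinds of claim.** All results are metatheorems about RGA as described in [F]. They are proved on paper and are not mechanized. Section 2 states what is imported, including two routine conventions about the arithmetization.

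**Outline.** Section 3 builds short proofs of long searches. Section 4 proves (a). Section 5 proves the majorization theorem, and Section 6 proves (b). Section 7 proves (c) and draws the consequences. Sections 8 and 9 discuss related work and conclude.

## 2 Background

### 2.1 Reflective Grounded Arithmetic

**The language.** Terms are built from variables, the divergent constant $\bot$, $0$, $S$, $=$, $\neg$, $\lor$, $\lambda$, application, the recursor $\mathcal R$ and the quantifier $\mathcal A$. Formulas are terms, and the truth values are $1$ and $0$. The numeral of $n$ is $\bar n$. The abbreviations are

$$\forall x.\,b\equiv\mathcal A\cdot(\lambda x.\,b),\qquad \exists x.\,b\equiv\neg\forall x.\,\neg b,\qquad a\,\mathsf N\equiv(a=a).$$

A *sentence* is a closed well-formed term. A term is *$\forall$-free*, or quantifier-free, when $\mathcal A$ does not occur in it. The *head steps* are

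$$(\lambda x.\,b)\cdot a\cdot\vec a\leadsto b[a]\cdot\vec a,\qquad \mathcal R\cdot g\cdot h\cdot\bar n\cdot\vec a\leadsto\rho_n\cdot\vec a,$$

where $\rho_0=g$, $\rho_{n+1}=h\cdot\bar n\cdot(\mathcal R\cdot g\cdot h\cdot\bar n)$, and the argument list $\vec a$ may be empty. Call the length of the list $a,\vec a$ the *width* of a step of the first kind.

**The proof system.** A proof is a list of *lines* $\Gamma\vdash c$. This paper numbers them in the order of derivation and fixes one justification for each. The rules are as follows [F, Fig. 1 and App. D].

- The structural rules are hypothesis, weakening, cut, and substitution of a term for a variable throughout a line.
- Disjunctions are eliminated by cases.
- Equality substitution infers $p[b]$ from $a=b$ and $p[a]$.
- The recursion rule infers $\mathcal R\cdot g\cdot h\cdot Sm=h\cdot m\cdot(\mathcal R\cdot g\cdot h\cdot m)$ from $m\,\mathsf N$ and from the premise that the right side is a number.
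- $\mathcal A\cdot u$ follows from $u\cdot x$ under the hypothesis $x\,\mathsf N$, with $x$ fresh. With $a\,\mathsf N$, it yields $u\cdot a$.
- $\neg(\mathcal A\cdot u)$ follows from $\neg(u\cdot a)$ and $a\,\mathsf N$. It is eliminated by assuming $x\,\mathsf N$ and $\neg(u\cdot x)$ for a fresh $x$.
- Induction infers $c[a]$ from $c[0]$, from $a\,\mathsf N$, and from $c[Sx]$ under the hypotheses $x\,\mathsf N$ and $c[x]$, with $x$ fresh.
- The remaining rules are *local*. Their premises and conclusion share one context and are built from metavariables by $\bot,0,S,=,\neg,\lor$. Four of them, the *conversion rules*, link two metavariables by a side condition $c\leadsto c'$.

Ford displays some local rules and lists the others by name. The analysis of proofs in Section 5 uses only their form and their soundness.

**The decider.** The verdict $\mathsf{dec}_s(t)$ at fuel $s$ is a number or is absent. There is no verdict at fuel $0$. Verdicts at fuel $s+1$ are computed from results at fuel $s$, by call-by-name evaluation and the strong Kleene clauses.

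The *quantifier clause* gives $\mathcal A\cdot u$ the verdict $1$ at fuel $s+1$ if some *certificate*, a proof of $x\,\mathsf N\vdash u\cdot x$, has code at most $s$. Otherwise it gives $0$ if some $\neg(u\cdot\bar\imath)$ with $i\le s$ has a proof with code at most $s$. Otherwise it gives no verdict.

The verdict $1$ *affirms* and the verdict $0$ *denies*. The least fuel that affirms $t$ is $\mathrm{fuel}(t)$. The RGA term $\mathit{True}(c)$ says that the compiled decider affirms $c$ at some fuel.

**Imported facts.** RGA is consistent, and is sound and complete for grounded evaluation. It does not prove its consistency sentence $\mathit{Con}$ [F, §3.1]. The decider is primitive recursive. In the metatheory it is sound, complete up to fuel, and monotone in the fuel [F, Thms. 3.6, 3.7]. Two routine refinements are used as well.

- **(A)** The machines are arithmetized by their defining algorithms. Thus $I\Sigma_1$ proves the basic laws of the coding and the decider's recursion clauses at term codes. The proof of [F, Thm. 3.7] obtains those clauses by an induction with a primitive-recursive invariant.
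- **(E)** If $\mathsf{dec}_s(t)=r$ for a sentence $t$, then $\ell(t=\bar r)$ has a primitive-recursive bound in $s$ and $t$. Indeed, the evaluation is a tree of primitive-recursive size, and [F, App. C] converts it node by node into inferences. From $t=\bar1$ or $t=0$, one inference gives $t$ or $\neg t$. No claim is made that RGA verifies the bound.

### 2.2 Arithmetic inside RGA

A *test* is an equation between terms built from variables, numerals and compiled primitive-recursive functions. It is read both as an RGA term and as an arithmetical formula. Inside RGA, $\ulcorner t\urcorner$ is the numeral of the code of $t$, and $\ulcorner t(\dot v)\urcorner$ computes the code of $t(\bar n)$ from $v=n$. For a fixed test, true numeral instances have proofs of primitive-recursive size, by unfolding the recursions.

**Lemma 2.1.**

1. Let $\varphi(\vec x)$ and $\psi(\vec x,y)$ be Boolean combinations of tests. If $I\Sigma_1$ proves $\varphi\to\exists y\,\psi$, then $\vec x\,\mathsf N,\ \varphi\vdash\exists y.\,\psi$.
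2. For each test, $I\Sigma_1$ proves that the decider gives every numeral instance its correct truth value at some fuel, and never gives it another verdict.

*Proof.* (1) By Parsons' theorem [Pars72], quantifier-free primitive recursive arithmetic derives $\varphi\to\psi(\vec x,g(\vec x))$ for some $g$. RGA proves compiled functions total and proves their defining equations [F, Thms. 3.5, B.3, B.4]. Hence tests are decided at numbers, and classical propositional reasoning applies to them. With equality substitution and induction, RGA reproduces the derivation. It then introduces the existential at $g(\vec x)$.

(2) The proof of compiler correctness [F, Thm. B.2] is an external induction on the function's definition, with one $\Sigma_1$ induction on the counter at each recursion. It therefore runs in $I\Sigma_1$ and gives the correct verdict. On $\forall$-free terms the quantifier clause is never reached, and $\Pi_1$ induction on the fuel shows that head forms and verdicts persist. This excludes any other verdict. ∎

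### 2.3 Fast-growing functions

A *growth function* is a monotone $f:\mathbb N\to\mathbb N$ with $f(x)>x$. Define operators by

$$I_0f(x)=f^{x+1}(x),\qquad I_{k+1}f(x)=(I_k^{x+1}f)(x).$$

By induction on $k$, $I_kf$ is a growth function, is monotone in $f$ and in $k$, and satisfies $I_kf(x)\ge f^{x+1}(x)$. With $F_0(x)=x+1$, the usual hierarchy [Sch16] has $F_{\omega^k}=I_kF_0$ and $H(n)=F_{\omega^{n+1}}(n)$.

The function $F_\omega$ eventually dominates every primitive-recursive function, and $H(n+1)\ge F_\omega(H(n))$. So for every primitive-recursive $p$,

$$p(H(n))<H(n+1)\quad\text{for all large } n.\tag{1}$$

## 3 Short proofs of long searches

Both lower bounds start from a search that RGA quickly proves to succeed, but whose first success is very late.

**Lemma 3.1.** There is a test $\mathit{Halt}(k,w)$, all of whose witnesses satisfy $w\ge H(k)$, such that $\exists w.\,\mathit{Halt}(\bar k,w)$ has a proof of $O(k)$ lines. The proof is computable primitive recursively from $k$.

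*Proof.* For a list $\alpha=(j_1,\dots,j_m)$ of numbers, put $f_\alpha=I_{j_m}\cdots I_{j_1}F_0$. Write $\alpha*j^i$ for $\alpha$ followed by $i$ copies of $j$. A *computation* is a finite list of assertions $f_\alpha^i(x)=y$, each justified from earlier ones by one of the equations

$$f_\alpha^0(x)=x,\qquad f_\alpha^{i+1}(x)=f_\alpha(f_\alpha^i(x)),\qquad f_{()}(x)=x+1,$$

$$f_{\alpha*0}(x)=f_\alpha^{x+1}(x),\qquad f_{\alpha*(j+1)}(x)=f_{\alpha*j^{x+1}}(x).$$

Let $C(\alpha,i,x)$ say that some computation assigns a value to $f^i_\alpha(x)$. Put $\mathit{Tot}(\alpha)\equiv\forall x.\,C(\alpha,1,x)$. Computations can be concatenated and extended. So Lemma 2.1 and the quantifier rules give the following fixed derivations, in which all variables are assumed to be numbers:

$$\vdash\mathit{Tot}(()),\qquad \vdash C(\alpha,0,x),\qquad \mathit{Tot}(\alpha),\,C(\alpha,i,x)\vdash C(\alpha,i+1,x),$$

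$$C(\alpha,x+1,x)\vdash C(\alpha*0,1,x),\qquad C(\alpha*j^{x+1},1,x)\vdash C(\alpha*(j+1),1,x).$$

For each $k$, RGA derives

$$\alpha\,\mathsf N,\ \mathit{Tot}(\alpha)\vdash\mathit{Tot}(\alpha*\bar k).\tag{2}$$

For $k=0$, use induction on $i$ with the motive $C(\alpha,i,x)$. To pass from $k$ to $k+1$, use induction on $i$ with the motive $\mathit{Tot}(\alpha*\bar k^{\,i})$. Its step is a substitution instance of (2). Then take $i=x+1$, instantiate at $x$, apply the last fixed derivation, and generalize.

This passage adds a fixed number of lines, including one that extends $\bar k\,\mathsf N$ to $\overline{k+1}\,\mathsf N$. Finally, let $\mathit{Halt}(k,w)$ say that $w$ codes a computation of $f_{(k+1)}(k)=H(k)$. ∎

The next lemma converts an existential into a $\forall$-free term. For a test $D(x)$, possibly with parameters, put

$$W\equiv\lambda w.\,\lambda x.\,\bigl(D(x)\lor w\cdot w\cdot Sx\bigr),\qquad \mathit{Srch}_D\equiv W\cdot W\cdot0 .$$

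Two head steps take $W\cdot W\cdot a$ to $D(a)\lor W\cdot W\cdot Sa$.

**Lemma 3.2.**

1. With the parameters assumed to be numbers, $\exists x.\,D(x)\vdash\mathit{Srch}_D$.
2. $I\Sigma_1$ proves, for all numeral values of the parameters, that if fuel $s$ affirms $\mathit{Srch}_D$, then $D(x)$ holds for some $x\le s$.

*Proof.* (1) Assume $x\,\mathsf N$ and $D(x)$, and use induction on $y$ with the motive $W\cdot W\cdot(x\mathbin{\dot-}y)$. The base follows from $D(x)$ by disjunction introduction and conversion. In the step, $x\mathbin{\dot-}y$ equals either $x\mathbin{\dot-}Sy$ or its successor. Equality substitution settles the first case. The second also uses disjunction introduction and conversion. Now take $y=x$.

(2) An affirmation of $W\cdot W\cdot\bar x$ requires, at smaller fuel, an affirmation of $D(\bar x)$ or of $W\cdot W\cdot\overline{x+1}$. So some $D(\bar x)$ with $x\le s$ is affirmed, and Lemma 2.1(2) applies. ∎

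## 4 The cost of the soundness pillar

The lower bound uses little about the quantifier clause, so it is stated for a class of deciders.

**Definition 4.1.** A *variant decider* replaces the quantifier clause by any primitive-recursive function of $s$ and $u$, and keeps the other clauses.

- It is *prompt* if it affirms $\mathcal A\cdot u$ at fuel $s+1$ whenever there is a certificate with code at most $s$. This need only be true, not provable.
- It is *persistent* if $I\Sigma_1$ proves that a universal affirmed at one fuel is never denied at a larger fuel.

Ford's decider is prompt and persistent, because it looks for certificates before it looks for refutations. Every prompt variant that $I\Sigma_1$ proves monotone also qualifies. One example lets the proof with the smaller code decide. A variant is compiled by the same table construction and defines its own predicate $\mathit{True}$. Lemmas 2.1 and 3.2 apply to it unchanged, since they concern the decider only at $\forall$-free terms.

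**Theorem 4.2.** Let $\mathit{True}$ be defined from a prompt and persistent decider. There are sentences $t_k$, each with one occurrence of $\mathcal A$, such that:

1. $t_k$ has a proof of $O(k)$ lines, computable primitive recursively from $k$;
2. for all large $k$, every proof of $\mathit{True}(\ulcorner t_k\urcorner)$ has code greater than $H(k)$.

*Proof.* The construction compares two events: the first witness of $\mathit{Halt}(k,\cdot)$, and the first affirmation of a universal $G(\bar k)$. By diagonalization, choose tests $P,Q$ and a term $G$ such that

$$
\begin{aligned}
P(k,x)&\iff \mathit{Halt}(k,x),\text{ and no fuel }y<x\text{ affirms }G(\bar k),\\
Q(k,x)&\iff \text{fuel }x\text{ affirms }G(\bar k),\text{ and no }y\le x\text{ has }\mathit{Halt}(k,y),\\
G(v)&\ \equiv\ \forall x.\,\neg Q(v,x).
\end{aligned}
$$

As usual, $Q$ contains a compiled term that computes the code of $G(\bar k)$ from $k$, and $I\Sigma_1$ proves the two equivalences. Put

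$$t(v)\equiv\mathit{Srch}_P(v)\ \lor\ \neg\bigl(\neg\mathit{Srch}_Q(v)\lor G(v)\bigr).$$

*Step 1: $t(\bar k)$ has a short proof.* Argue in $I\Sigma_1$. If $x$ is the least witness of $\mathit{Halt}(k,\cdot)$, then $P(k,x)$ holds, or $Q(k,y)$ holds for some $y<x$. By Lemma 2.1, RGA can split into these two cases.

A witness of $P$ gives the first disjunct of $t$, by Lemma 3.2(1). A witness of $Q$ gives both $\mathit{Srch}_Q$ and $\neg G$, and hence the second disjunct. So one fixed derivation shows

$$v\,\mathsf N,\ \exists w.\,\mathit{Halt}(v,w)\vdash t(v).$$

With Lemma 3.1, this gives a proof of $t(\bar k)$ of the required size.

*Step 2: the truth of $t(\bar k)$ entails $G(\bar k)$.* Argue again in $I\Sigma_1$, and suppose that fuel $s$ affirms $t(\bar k)$. Then fuel $s-1$ affirms one of its disjuncts.

Suppose it affirms the second. The clauses for $\neg$ and $\lor$ show that fuel $s-3$ denies $G(\bar k)$ and that fuel $s-4$ affirms $\mathit{Srch}_Q(\bar k)$. By Lemma 3.2(2), $Q(k,x)$ holds for some $x\le s-4$. So $G(\bar k)$ is affirmed at fuel $x$ and denied at a larger fuel. This contradicts persistence.

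Hence the first disjunct is affirmed, and $P(k,x)$ holds for some $x$. A witness $y$ of $Q$ would satisfy $y<x$, because $\mathit{Halt}(k,x)$ holds. It would also affirm $G(\bar k)$, which $P(k,x)$ excludes. So $Q(k,\cdot)$ has no witness. Lemma 2.1 and the quantifier rules turn this argument into one fixed derivation of

$$v\,\mathsf N,\ \mathit{True}(\ulcorner t(\dot v)\urcorner)\vdash G(v).\tag{3}$$

*Step 3: $G(\bar k)$ has no small certificate.* Let $q$ code a proof of $\mathit{True}(\ulcorner t(\bar k)\urcorner)$, so that $q\ge k$. Substitute $\bar k$ in (3), evaluate the code term, and cut. The result is a proof of $G(\bar k)$, and it gives a certificate with code less than $p(q)$, for a fixed monotone primitive-recursive $p$. By promptness, fuel $p(q)$ affirms $G(\bar k)$.

Since $G(\bar k)$ is a theorem, soundness makes $Q(k,p(q))$ false. So $\mathit{Halt}(k,y)$ holds for some $y\le p(q)$, and $p(q)\ge H(k)$. By (1), $q>H(k-1)$ for large $k$. Take $t_k\equiv t(\overline{k+1})$. ∎

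*Classical versus RGA.* Necessitation is cheap even for a classical Rosser predicate, since only proofs below the given proof need inspection. RGA's decider must evaluate the sentence, and it can consult a quantifier at a fuel far above the code of the given proof. Excluding a wrong verdict there requires consistency information at that larger scale.

## 5 What $k$ inferences can establish

This section proves a soundness theorem with bounds. It supplies the lower bound of Section 6 and both upper bounds.

### 5.1 Runs

A *run* is a finite tree of assertions $t\Downarrow r$ about sentences, built by the following clauses.

- **Operators.** $0\Downarrow0$, and $S$ adds one to a value. An equation compares the values of its two sides. Negation exchanges $0$ and $1$. A disjunction has the value $1$ if either disjunct does, and $0$ if both do.
- **($\beta$)** $(\lambda x.\,b)\cdot a\cdot\vec a\Downarrow r$ follows from $b[a]\cdot\vec a\Downarrow r$. The node has the width of this head step.
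- **($\mathcal R$)** If $m$ does not begin with $S$, then $\mathcal R\cdot g\cdot h\cdot S^im\cdot\vec a\Downarrow r$ follows from $m\Downarrow j$ and $\rho_{i+j}\cdot\vec a\Downarrow r$.
- **($\mathcal A_0$)** $\mathcal A\cdot u\Downarrow0$ follows from $\bar n\Downarrow n$ and $u\cdot\bar n\Downarrow0$.
- **($\mathcal A_1$)** $\mathcal A\cdot u\Downarrow1$ is an *open leaf*, with no premises.

The leading successors of a counter are free in ($\mathcal R$), because a conversion rule handles a numeral of any size in one line. Every value in a run, and every witness $n$ at an ($\mathcal A_0$) node, is at most the height of the run.

A run is *labelled* when each open leaf $\mathcal A\cdot u$ carries an RGA proof of $\mathcal A\cdot u$.

**Lemma 5.1.** If $t\Downarrow r$ has a labelled run with code $w$, then $\mathsf{dec}_s(t)=r$ for some $s$ bounded primitive recursively in $w$. Such a bound also holds for $\ell(t=\bar r)$.

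*Proof.* Use induction on the run and monotonicity of the decider. At a node of the first three kinds, the fuel needed exceeds that of the premises by at most the size of the node's term. At an open leaf, the label supplies a certificate. At an ($\mathcal A_0$) node, (E) supplies a refutation of the instance, and consistency excludes a competing certificate.

So each node applies one fixed primitive-recursive function to $w$ and the previous bound. There are at most $w$ nodes, and the iterate is primitive recursive. The last claim follows from (E). ∎

In particular, runs of $\forall$-free sentences compute their grounded values.

The rest of this section has two readings. In the *height reading*, the *cost* of a run is its height. In the *code reading*, runs are labelled, and the cost is the code of the labelled run. In both readings, fix a set $K$ of numbers and admit only runs whose $\beta$-nodes have widths in $K$.

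**Definition 5.2.** For a growth function $f$, let $t\Downarrow_{f,s}r$ be the least relation closed under the following condition: $t\Downarrow r$ has a run of cost at most $f(s)$, and every open leaf $\mathcal A\cdot u$ of that run satisfies

$$u\cdot\bar n\Downarrow_{f,\max(s,n)}1\quad\text{for all } n.$$

Say that $t$ *has the value* $r$ when the same definition applies with no bound on cost.

**Lemma 5.3.**

1. A sentence has at most one value. If $t$ has a value and $\vec a$ is nonempty, then $t\cdot\vec a$ has none.
2. If $t\Downarrow_{f,s}r$ and $f(\max(s,x))\le f'(\max(s',x))$ for all $x$, then $t\Downarrow_{f',s'}r$.

*Proof.* Each claim is an induction on Definition 5.2, with an inner induction on the run. For uniqueness, the shape of a term determines the clause, except at $\lor$ and $\mathcal A$. There, conflicting values give conflicting values of a disjunct or of a numeral instance.

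If the run of $t$ ends with ($\beta$) or ($\mathcal R$), a run of $t\cdot\vec a$ must end with the same step, and the induction hypothesis applies to the reduct. Otherwise no clause fits $t\cdot\vec a$.

In (2), the case $x=0$ bounds the cost. The hypothesis is preserved when $s,s'$ are replaced by $\max(s,n),\max(s',n)$. ∎

### 5.2 Substitution of equals and the local rules

The proofs below use finitely many constructions on runs. Fix a monotone *overhead* $e(x)\ge2x$ that bounds the output of each construction when its inputs are bounded by $x$. In the height reading the inputs are heights and values, and $e$ is linear. In the code reading the inputs also include the codes of a proof and a substitution, and $e$ is primitive recursive.

**Lemma 5.4.** Let $p$ have at most the free variable $v$. If $a\Downarrow_{f,s}j$, $b\Downarrow_{f,s}j$ and $p[a]\Downarrow_{f,s}r$, then $p[b]\Downarrow_{e\circ f,s}r$.

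*Proof.* Use induction on $p[a]\Downarrow_{f,s}r$, and transform its run from the root upward.

- If $p$ is $v$, then $r=j$. Use the run of $b$.
- By Lemma 5.3(1), $p$ is not $v$ applied to one or more arguments. So in every other case $p$ itself displays the operator or the redex.
- At an operator node or an ($\mathcal A_0$) node, transform the premises and keep the node.
- At a ($\beta$) node, $p\leadsto p'$ for some $p'$. Transform the run of $p'[a]$ and keep the node. Its width is unchanged.
- At an ($\mathcal R$) node, write the counter in $p$ as $S^im$, with $m$ not a successor. If $m$ is not $v$, transform the run of $m[a]$. If $m$ is $v$, the counter has the value $i+j$ under both substitutions, and the run of $b$ contains the run that the clause needs. In both cases the same reduct is selected. Transform its run.
- At an open leaf $\mathcal A\cdot u[a]$, use the leaf $\mathcal A\cdot u[b]$. The outer induction hypothesis at $\max(s,n)$ justifies its $n$th instance.

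The new height is at most the old height plus the height of the run of $b$. In the code reading, Lemma 5.1 gives a proof of $a=b$, and equality substitution transforms the labels. The whole construction is primitive recursive in the three runs. ∎

**Lemma 5.5.** Consider a closed instance of a local rule. If it uses a $\beta$-step, assume that the width lies in $K$. In the code reading, assume that the instance has code at most $f(s)$. If every premise $d$ satisfies $d\Downarrow_{f,s}1$, then the conclusion $c$ satisfies $c\Downarrow_{e\circ f,s}1$.

*Proof.* Call a metavariable *visited* when a run of a premise reaches one of its occurrences. A visited metavariable has a subrun and, by Lemma 5.3, a unique value. For a side condition $d\leadsto d'$, a run of either side gives a run of the other, by adding or deleting the last step. So count both sides as visited if either is.

Form a second instance of the rule. Replace each visited metavariable by the numeral of its value, and every other metavariable by $\bot$. If this replaces a linked pair $d,d'$ by $w,w$, use $(\lambda x.\,x)\cdot w$ and $w$ instead, which satisfy the side condition.

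The new premises are grounded-true, and hence derivable. So the new conclusion is derivable, and hence grounded-true. Its evaluation passes through the operators of the schema and reaches only visited metavariables, because the others now have no value. Graft the original subruns onto that evaluation. The result is a run of $c$ whose height exceeds that of the subruns by a constant. ∎

### 5.3 The majorization theorem

Fix $s_0\ge10$ such that $F_\omega(x)\ge e(x)$ for all $x\ge s_0$, in both readings.

**Theorem 5.6.** Let $\Pi$ be a proof, and let $K$ contain the widths of the $\beta$-steps in its conversion lines. Let line $i$ of $\Pi$ be $\Gamma\vdash c$, and let $\sigma$ substitute sentences for its free variables. Let $s\ge s_0$, and let $f$ be a growth function with $f(x)\ge e(x)$ for $x\ge s_0$. In the code reading, assume that $\Pi$ and $\sigma$ have codes at most $f(s)$.

If $\sigma h\Downarrow_{f,s}1$ for every $h\in\Gamma$, then $\sigma c\Downarrow_{I_{2i}f,\,s}1$.

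*Proof.* Use induction on $i$. Put $f_j=I_{2i-2}^{\,j}f$, and say that a fact holds *at stage $j$* when it holds with $f_j$. For $x\ge s_0$,

$$f_{j+1}(x)\ge f_j(f_j(x))\ge e(f_j(x)).$$

So one further stage pays for one construction with overhead $e$, or for one use of the induction hypothesis. Facts persist to later stages by Lemma 5.3(2). Variables that occur only in premises are assigned $0$. The substitution $\sigma$ is left implicit below.

*Structural rules and cases.* Hypothesis and weakening are immediate. For cut, use the two premises in turn. For substitution, use the premise with the composed substitution. For elimination of $a\lor b$, the run of the disjunction contains a run of a true disjunct. Use the corresponding premise.

*Local rules and equality substitution.* Apply Lemma 5.5 or Lemma 5.4. Substitution preserves a head step and its width.

*The recursion rule.* The premises give $m$ a value $n$, and give $h\cdot m\cdot(\mathcal R\cdot g\cdot h\cdot m)$ a value $r$. Lemma 5.4 gives $\rho_{n+1}$ the value $r$. Add an ($\mathcal R$) node and an equation node.

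*Universal elimination.* At some stage $j$, the premises give $\mathcal A\cdot u$ the value $1$, and give $a$ a value $n\le f_j(s)$. So $u\cdot\bar n\Downarrow_{f_j,\max(s,n)}1$. Since

$$f_j(\max(s,n,x))\le f_j(f_j(\max(s,x))),$$

Lemma 5.3(2) gives $u\cdot\bar n\Downarrow_{f_{j+1},s}1$. Lemma 5.4 replaces $\bar n$ by $a$.

*Negated universals.* For introduction, replace the witness term by its numeral, using Lemma 5.4, and add an ($\mathcal A_0$) node and a negation node. For elimination, the run of the first premise has an ($\mathcal A_0$) node with a witness $n$. That node supplies runs for both new hypotheses. Use the second premise with $\sigma$ extended by $\bar n$.

*Universal introduction.* Fix $n$, and put $s'=\max(s,n)$. At stage $1$ and argument $s'$, the old hypotheses hold, $\bar n\,\mathsf N$ holds, and the extension of $\sigma$ by $\bar n$ meets the code bound. The premise gives $u\cdot\bar n\Downarrow_{f_2,s'}1$. This justifies the open leaf $\mathcal A\cdot u$ at stage $2$.

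In the code reading the leaf also needs a label. Take $\Pi$ up to line $i$, substitute $\sigma$, and cut away the hypotheses with their proofs from Lemma 5.1. The labelled leaf costs at most $e(f(s))$.

Each rule so far takes at most ten stages. Put $g=I_{2i-1}f$, so that $g(x)=f_{x+1}(x)$. For $x\ge s_0$, $f_{10}(x)\le g(x)\le I_{2i}f(x)$, which completes these cases.

*Induction.* The premise $a\,\mathsf N$ gives $a$ a value $n\le f_{10}(s)$. At one fixed stage, all the hypotheses $\bar l\,\mathsf N$ with $l\le n$ hold, and all the extensions of $\sigma$ by these numerals meet the code bound. Start from the base premise, use the step premise $n$ times, and replace $\bar n$ by $a$. The conclusion holds at stage $n+10$.

For $x\ge s$, put $y=g(g(x))$. Then $y\ge x$ and $y\ge2g(x)\ge n+10$. Therefore

$$f_{n+10}(x)\le f_{y+1}(y)=g^3(x)\le I_{2i-1}g(x)=I_{2i-1}^2f(x)\le I_{2i}f(x).$$

Lemma 5.3(2) completes the proof. ∎

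**Corollary 5.7.** There is a constant $c$ such that the following hold whenever a sentence $t$ has a proof with $k$ lines and code $q$.

1. $t\Downarrow1$ has a run of height at most $F_{\omega^{2k+1}}(c)$. Every $\beta$-node of that run has the width of some conversion line of the proof.
2. If $t$ is $\exists x.\,D(x)$ with $D$ $\forall$-free, then $D$ has a witness at most $F_{\omega^{2k+1}}(c)$.
3. $\mathrm{fuel}(t)\le H(q+c)$.

*Proof.* Take $f=F_\omega=I_1F_0$. At positive arguments, $I_{2k}f\le I_{2k}^2F_0\le F_{\omega^{2k+1}}$. The height reading with $s=s_0$ gives (1). The ($\mathcal A_0$) node of that run gives (2).

For (3), use the code reading with $s=s_0+q$. The list coding gives $2k\le q+1$, so the cost is at most $F_{\omega^{2k+1}}(s)\le H(s)$. Now apply Lemma 5.1 and inequality (1) of §2.3. ∎

By Lemma 3.1, the linear exponent in parts 1 and 2 is optimal up to a constant factor.

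*Example.* Ford's reflection rule proves polynomial identities $v\,\mathsf N\vdash a=b$ [F, Thm. 4.34]. Substituting $\bar2$ for $v$ shows that the number of lines bounds the value $a(2)$. Only finitely many polynomials with natural coefficients meet a given bound at $2$. So no method proves all these identities in a bounded number of lines.

## 6 The cost of disquotation

The restriction on widths in Corollary 5.7 gives a much stronger lower bound on lines. Induction can reuse a conversion line at many arguments, but it cannot change the width of that line.

**Theorem 6.1.** For every compiled primitive-recursive function $d(z,x)$ there is a $\forall$-free term $B(v)$ such that:

1. $v\,\mathsf N,\ \exists x.\,d(v,x)=0\vdash\mathit{True}(\ulcorner B(\dot v)\urcorner)$;
2. if $N$ is the least $x$ with $d(z,x)=0$, then $B(\bar z)$ is provable, and each of its proofs has more than $N$ conversion lines.

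*Proof.* Let $\mathrm{id}\equiv\lambda y.\,y$, and put

$$Z\equiv\lambda w.\,\lambda x.\ \mathcal R\cdot\mathrm{id}\cdot(\lambda m.\,\lambda r.\ w\cdot w\cdot Sx\cdot\mathrm{id})\cdot d(v,x),\qquad B(v)\equiv Z\cdot Z\cdot0\cdot\bar1 .$$

Fix $v=\bar z$. The evaluation of $Z\cdot Z\cdot\bar x\cdot\vec a$ continues with $\mathrm{id}\cdot\vec a$ if $d(z,x)=0$. Otherwise it continues with $Z\cdot Z\cdot\overline{x+1}\cdot\mathrm{id}\cdot\vec a$. So each failed test leaves one more pending argument.

(1) Argue in $I\Sigma_1$, and let $N$ be the least zero. By Lemma 2.1(2), the decider evaluates each $d(\bar z,\bar x)$ correctly. A downward $\Sigma_1$ induction from $x=N$ to $x=0$ shows that $Z\cdot Z\cdot\bar x$ has the head form $\mathrm{id}$ at some fuel. Hence $B(\bar z)$ is affirmed. Apply Lemma 2.1(1).

(2) The sentence is grounded-true, and hence provable. Every run of it must reach

$$\mathrm{id}\cdot\underbrace{\mathrm{id}\cdots\mathrm{id}}_{N}\cdot\bar1,$$

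and must then pass through $\beta$-nodes of widths $N+1,N,\dots,1$. By Corollary 5.7(1), a proof has a conversion line of each of these widths. ∎

**Corollary 6.2.**

1. There are $\forall$-free theorems $b_k$ such that $\ell(\mathit{True}(\ulcorner b_k\urcorner))$ has a primitive-recursive bound in $k$, while every proof of $b_k$ has more than $H(k)$ lines.
2. For every total computable $h$, there are $\forall$-free theorems with $O(k)$ symbols all of whose proofs have more than $h(k)$ lines.
3. There is a $\forall$-free term $B(v)$ such that $v\,\mathsf N\vdash\mathit{True}(\ulcorner B(\dot v)\urcorner)$ but $v\,\mathsf N\nvdash B(v)$.

*Proof.* For (1), let $d(k,x)=0$ express $\mathit{Halt}(k,x)$, and use Lemma 3.1. For (2), let it say that $x$ codes a computation of $h(k)$ whose output is at most $x$.

For (3), take $d(z,x)=z\mathbin{\dot-}x$. A derivation of $v\,\mathsf N\vdash B(v)$ would give proofs of all $B(\bar z)$ with a fixed number of conversion lines, since $\bar z\,\mathsf N$ needs none. This contradicts Theorem 6.1(2). ∎

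Ford remarks informally that RGA lacks the small certificates of proof by reflection [F, §4.9]. Part 2 proves this for closed $\forall$-free evaluations in general, whatever method produces the proof. Part 3 shows that the disquotation rule of [F, Thm. 4.30] cannot be extended from templates to all $\forall$-free terms.

## 7 The exact rate and its consequences

In this section the decider is Ford's.

**Theorem 7.1.** There are a primitive-recursive $p$ and a constant $c$ such that, for all $n$,

$$H(n)\le\mathrm{Nec}(p(n)),\qquad \mathrm{Nec}(n)\le H(n+c),$$

$$H(n)\le\mathrm{Conec}(p(n)),\qquad \mathrm{Conec}(n)\le H(n+c).$$

*Proof.* The lower bounds are Theorem 4.2 and Corollary 6.2(1).

Suppose $\ell(t)\le n$. Corollary 5.7(3) bounds $\mathrm{fuel}(t)$. Evaluating the compiled decider at that fuel proves $\mathit{True}(\ulcorner t\urcorner)$, at primitive-recursive cost in the fuel and in $t$.

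Suppose $\ell(\mathit{True}(\ulcorner t\urcorner))\le n$. This sentence is an existential with a $\forall$-free matrix, so Corollary 5.7(2) bounds a fuel that affirms $t$. Then (E) bounds $\ell(t)$.

In both cases inequality (1) absorbs the primitive-recursive overhead into $c$. ∎

### 7.1 The formalized pillar

Let $\mathit{Chk}(q,c)$ be Ford's proof checker and $\mathit{Pr}$ the associated provability formula. Let $\mathit{tr}$ compute $\ulcorner\mathit{True}(\ulcorner t\urcorner)\urcorner$ from $\ulcorner t\urcorner$. The sentence

$$\mathit{Pillar}\equiv\forall q.\,\forall c.\ \neg\mathit{Chk}(q,c)\lor\mathit{Pr}(\mathit{tr}(c))$$

says that RGA proves each of its theorems true. Ford's obstruction to single-sentence soundness, that it yields $\mathit{Con}$, does not apply to this sentence, since an inconsistent system satisfies it.

**Corollary 7.2.** Let $\Gamma$ be a finite set of sentences $\forall x.\,D(x)$, where each $D$ is $\forall$-free, provably decided at numbers, and true at every numeral. Then $\Gamma\nvdash\mathit{Pillar}$. In particular $\mathit{Con}\nvdash\mathit{Pillar}$.

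*Proof.* Use the height reading, with $K=\mathbb N$. Apply Theorem 5.6 to the derivations of $x\,\mathsf N\vdash D(x)\lor\neg D(x)$. Each resulting run must select the first disjunct. So every member of $\Gamma$ satisfies $\Downarrow_{F_{\omega^j},s_0}1$ for some $j$.

If $\Gamma\vdash\mathit{Pillar}$, a second application gives $\mathit{Pillar}\Downarrow_{F_{\omega^m},s_0}1$ for some $m$. Let $q$ code a proof of a sentence with code $c\le q$. The run of that instance contains a witness for $\mathit{Pr}(\mathit{tr}(c))$ that is at most $F_{\omega^m}(\max(s_0,q))$. Thus $\mathrm{Nec}$ has a multiply recursive bound, contrary to Theorem 7.1. ∎

### 7.2 The content of entailments

Ford asks whether a derivation of $A\vdash B$ uniformly yields a primitive-recursive bound on the fuel of $B$ from the fuel of $A$ [F, §8]. It does not, and the correct rate is again $H$.

**Corollary 7.3.**

1. The three-line derivation $\mathcal A\cdot v\vdash v\cdot0$ has closed instances $A_k\vdash B_k$ whose codes, together with $\mathrm{fuel}(A_k)$, are bounded primitive recursively in $k$, while $\mathrm{fuel}(B_k)\ge H(k)$.
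2. There is a primitive-recursive $p$ with the following property. If $A$ and $B$ are sentences, $A\vdash B$ has a derivation with code $q$, and $\mathrm{fuel}(A)=s$, then $\mathrm{fuel}(B)\le H(p(q,s))$.

*Proof.* (1) Substitute $\lambda x.\,\mathit{Srch}_{\mathit{Halt}}(\bar k)$ for $v$. Lemmas 3.1 and 3.2(1) give $A_k$ a certificate of primitive-recursive size. Lemma 3.2(2) bounds $\mathrm{fuel}(B_k)$ from below.

(2) Prove $A$ by (E), cut, and apply Corollary 5.7(3). ∎

Theorem 5.6 supplies the transformer that the question seeks. It acts on a function that bounds all instances of the hypotheses' universals, rather than on a single fuel.

### 7.3 Three cells of the table of truth axioms

Persistence also settles three entailments left open in [F, §4.8 and §8].

**Theorem 7.4.** With the code variables assumed to be numbers, RGA derives none of the following:

1. the introduction clause for $\neg\lor$, from the truth of $\neg a$ and of $\neg b$ to the truth of $\neg(a\lor b)$;
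2. the introduction clause for $\neg\forall$, from the truth of some $\neg(u\cdot\bar n)$ to the truth of $\neg(\mathcal A\cdot u)$;
3. T-Rep, $\mathit{True}(c)\vdash\mathit{True}(\mathit{tr}(c))$.

*Proof.* (1) Let $U$ be $\forall x.\,x=\bar1$. RGA proves $\neg U$ true, by NEC. It also proves that $\neg\neg(\bar n=\bar n)$ is true for every $n$ [F, Thm. 4.30]. The clause would therefore prove, for every $n$, that $\neg(U\lor\neg(\bar n=\bar n))$ is true.

Argue in $I\Sigma_1$. An affirmation of that sentence denies $U$ and $\neg(\bar n=\bar n)$ at the same fuel, and the second denial needs fuel above $n$. So $U$ has no certificate with code at most $n$. But a proof of $0=\bar1$ would yield a certificate for $U$. By Lemma 2.1, RGA would prove $\mathit{Con}$.

(2) By diagonalization, let $V\equiv\mathcal A\cdot u$ be $\forall x.\,\neg D(x)$, where the test $D(x)$ says that fuel $x$ affirms $V$ and that no smaller fuel denies it. By persistence and Lemma 2.1,

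$$x\,\mathsf N,\ D(x),\ \mathit{True}(\ulcorner\neg V\urcorner)\vdash0=\bar1.\tag{4}$$

Lemma 2.1 also gives $x\,\mathsf N,\,D(x)\vdash\mathit{True}(\ulcorner\neg(u\cdot\dot x)\urcorner)$. The clause and (4) would refute the decided formula $D(x)$, and so prove $V$. Then $V$ is affirmed at some fuel and never denied. So $D$ has a witness, against the soundness of RGA.

(3) Define $D$ from $V$ in the same way, but diagonalize so that $\neg V$ is the sentence $\mathit{True}(\ulcorner\mathit{Srch}_D\urcorner)$. Entailment (4) still holds. Under the hypothesis $\neg V$, Lemma 3.2(2) gives a witness of $D$, and T-Rep would give $\mathit{True}(\ulcorner\neg V\urcorner)$. So $\neg V\vdash0=\bar1$.

This hypothesis is an existential with a decided matrix, so RGA would prove $V$ [F, Cor. 3.2]. As before, $D$ then has a witness. Hence $\mathit{Srch}_D$ is a theorem, and NEC proves $\neg V$, against consistency. ∎

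## 8 Related work

**Speed-up for provability predicates.** Length bounds by self-reference go back to Gödel [Göd36], and Pudlák [Pud86] applies them to finite consistency statements. The closest earlier result on disquotation is Parikh's [Pari71]: in Peano arithmetic, the provability of a sentence can have a far shorter proof than the sentence itself. At universals, RGA's truth predicate is a provability predicate, so that phenomenon is to be expected there. Corollary 6.2 uses no self-reference, holds at $\forall$-free sentences, and bounds the number of lines. Theorem 4.2 is a speed-up in the opposite direction, which the standard provability predicate does not have.

**Consistency principles.** Jeroslow [Jer73], and Kreisel and Takeuti [KT74], showed that a $\Sigma_1$ provability predicate with provable $\Sigma_1$-completeness cannot provably avoid holding of both a sentence and its negation. Kurahashi [Kur25] gives recent refinements. Theorem 7.4 adapts that argument, and Theorem 4.2 is a quantitative relative of it. The comparison of witnesses is Rosser's device, and its use to build a provable disjunction follows Friedman [Fri75]. The names NEC and CONEC are those used in [F] for the rules of Friedman and Sheard [FS87].

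**Bounding functions.** Multiply recursive growth is familiar from $\Pi_2$ induction [Pars72], and Lemma 3.1 is the standard construction carried out in RGA. Bounding derivations by fast-growing functions is also standard [SW12]. Leivant's intrinsic theories [Lei02] exploit the same feature that Section 5 does: a term must be proved to be a number, so the computation resides in the derivation. Theorem 5.6 additionally handles formulas that unfold to unboundedly many quantifiers, substitution of equals beneath those quantifiers, and the size of certificates. The endpoint table of [F] lists, without stating them, results on fuel and normal-form size whose names indicate that Ackermann bounds fail. Ford states no bound for either truth rule.

**Lines and size.** Krajíček and Pudlák [KP88] study how far the number of lines controls the terms in a first-order proof. In several classical arithmetics, large terms can encode computations, so that all true instances of a $\Sigma_1$ formula have proofs with boundedly many lines [Yuk84, Hru07]. Corollary 5.7(2) excludes this in RGA, although RGA allows equality substitution in arbitrary terms.

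## 9 Conclusion

RGA proves a sentence exactly when it proves the sentence true, but either proof can be hyper-Ackermannianly shorter than the other. In one direction the obstruction is Gödelian: a proof of truth yields a certificate that must be large. In the other direction it is structural: each conversion line serves only one width. Ford's proofs through the semantics are therefore optimal in the worst case, up to a primitive-recursive change of argument.

**Future work.** Theorem 4.2 assumes promptness and persistence. It leaves open whether an adequate decider without one of these properties has primitive-recursive necessitation. Theorem 6.1 uses evaluations of unbounded width. For a fixed compiled machine, such as Ford's polynomial normalizer, Section 5 gives only very slowly growing lower bounds on lines, and the true rate is open.
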